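\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Finite Integral Bases by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of lattice points has a finite integral basis exactly when the
cone it spans is rational polyhedral, and for a pointed cone the
minimal basis is unique. This is the finiteness theorem of Hemmecke
and Weismantel.

We prove it by one short induction on the number of generators of the
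cone, followed by a cancellation. The proof needs no triangulation,
no residue classes and no separating hyperplane, and it invokes
neither the lemmas of Gordan and Dickson nor Hilbert's basis theorem.
\end{abstract}

\section{Introduction}

Many arguments in integer programming begin by replacing an infinite
set of lattice points with finitely many of its members, from which
the others are recovered by addition. Such members form an integral
basis. For the set of all lattice points in a rational polyhedral
cone, Gordan's lemma provides one: write a point in terms of the
generators, round the coefficients down, and observe that only
finitely many remainders occur \cite[Theorem 16.4]{Schrijver}. For an
arbitrary set $S\subseteq\Z^n$ this fails, since the remainders need
not lie in $S$. Hemmecke and Weismantel \cite[Theorem 2.3]{HW} showed
that the cone spanned by $S$ nevertheless decides whether a finite
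integral basis exists. Their theorem extends a criterion of Bertsimas
and Weismantel \cite{BW} for the lattice points of a polyhedron.

The result is also familiar in the language of submonoids of $\Z^n$,
whose finite generation had been studied by Jeroslow \cite{Jeroslow};
see \cite[Corollary 2.10]{BG} and \cite[Theorem 1.1]{HHT}. The usual
proofs reduce it to another finiteness theorem. In \cite{HW}, the cone
is triangulated, the lattice points of each simplicial piece are
sorted into residue classes, each class is identified with some
$\Z_+^r$, and Dickson's lemma is applied there. Residue classes and
Dickson's lemma are also the tools of \cite[Proposition 5.5]{AHKSW}.
The algebraic route \cite[Section 2.A]{BG} combines Gordan's lemma
with the finite generation of submodules, which comes from Hilbert's
basis theorem.

Our point is that no reduction is needed. The textbook induction for
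Dickson's lemma \cite[Chapter 2, \S4]{CLO} can be run directly on $S$,
with arbitrary and possibly dependent generators in place of the unit
vectors. To make it work, we ask only that $S$ lie {\it within bounded
distance} of the cone. Rounding one coefficient then preserves the
hypothesis, and so does dropping a generator whose coefficient is
bounded. When no generator is left, the set is bounded and hence
finite. The whole existence proof thus costs about as much as the
proof of Dickson's lemma alone.

The pattern of the induction and the idea of rounding are classical.
So is the cancellation that we use for uniqueness, which is how one
identifies the atoms of a monoid \cite[Section 1.1]{GH}. What we
contribute is the choice of induction hypothesis that makes the
reduction unnecessary; we have not seen the theorem proved in this
way. The proof is given in Section \ref{Section: Bases}. The same
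induction yields the criterion of Bertsimas and Weismantel and, in
Section \ref{Section: Nonlinear}, the existence theorem for integral
function bases from \cite{HW}.

\section{Integral Bases}\label{Section: Bases}

We first fix the terminology. The sets $\Z_+$ and $\R_+$ contain $0$,
and an empty sum equals $0$. By $\cone(S)$ we mean the set of finite
nonnegative real combinations of elements of $S$; no closure is taken.
A cone $C$ is {\it rational polyhedral} if it is generated by finitely
many rational vectors, and {\it pointed} if $C\cap(-C)=\{0\}$.

\begin{definition}
An {\bf integral basis} of $S\subseteq\Z^n$ is a subset $T\subseteq S$
such that each element of $S$ is a finite sum of elements of $T$, with
repetitions allowed.
\end{definition}

For the lattice points of a polyhedron, the existence of a finite
integral basis can be read off from the recession cone.

\begin{theorem}[Bertsimas and Weismantel \cite{BW}]\label{Polyhedra}
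Let $A\in\Z^{d\times n}$, $b\in\Z^d$, $P=\{x\in\R^n_+:Ax\leq b\}$ and
$C=\{x\in\R^n_+:Ax\leq 0\}$. Suppose that $S=P\cap\Z^n$ is nonempty.
\begin{itemize}
\item[{\bf (a)}] The set $S$ has a finite integral basis if and only
if $(C\cap\Z^n)\setminus S$ is finite.
\item[{\bf (b)}] In that case $S$ has exactly one inclusion-minimal
integral basis.
\end{itemize}
\end{theorem}

We return to this case at the end of the section. Our main concern is
the general statement, in which nothing is assumed about $S$.

\begin{theorem}[Hemmecke and Weismantel \cite{HW}]\label{Main}
Let $S$ be an arbitrary subset of $\Z^n$.
\begin{itemize}
\item[{\bf (a)}] A finite integral basis of $S$ exists if and only if
$\cone(S)$ is rational polyhedral.
\item[{\bf (b)}] If $\cone(S)$ is rational polyhedral and pointed,
then $S$ has exactly one inclusion-minimal integral basis, and this
basis is finite.
\end{itemize}
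\end{theorem}

Here is the statement that we prove by induction. For vectors
$v_1,\ldots,v_k\in\Z^n$ and $0\leq j\leq k$, put
\[
C_j=\R_+v_1+\cdots+\R_+v_j,\qquad M_j=\Z_+v_1+\cdots+\Z_+v_j,
\]
so that $C_0=M_0=\{0\}$.

\begin{lemma}\label{Cover}
Let $S\subseteq\Z^n$ satisfy $S\subseteq B+C_k$ for some bounded set
$B\subseteq\R^n$. Then $S\subseteq H+M_k$ for some finite set
$H\subseteq S$.
\end{lemma}

\boproof We use induction on $k$, for all $S$ and $B$ at once. If
$k=0$, then $S$ is bounded, hence finite, and we take $H=S$.

Let $k\geq 1$. For each $s\in S$ choose $\lambda_s\geq 0$ with
$s-\lambda_sv_k\in B+C_{k-1}$, and put
$s'=s-\lfloor\lambda_s\rfloor v_k$. The lattice points $s'$ lie in
$(B+[0,1]v_k)+C_{k-1}$. The induction hypothesis, applied to
$\{s':s\in S\}$, gives a finite set $H_1\subseteq S$ such that every
$s\in S$ has an $h\in H_1$ with $s'-h'\in M_{k-1}$. Fix $m\geq 0$ with
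$\lambda_h\leq m$ for all $h\in H_1$. If $\lambda_s\geq m$, then
\[
s-h=(s'-h')+\bigl(\lfloor\lambda_s\rfloor-\lfloor\lambda_h\rfloor\bigr)v_k
\in M_k.
\]
The points $s$ with $\lambda_s<m$ lie in $(B+[0,m]v_k)+C_{k-1}$. By
induction again, they lie in $H_2+M_{k-1}$ for a finite set
$H_2\subseteq S$. Take $H=H_1\cup H_2$. \eoproof

\noindent{\bf Proof} of Theorem \ref{Main}. We begin with (a). A
finite integral basis generates $\cone(S)$, which is then rational
polyhedral. Conversely, suppose that $\cone(S)$ has finitely many
generators. Each is a nonnegative combination of finitely many
elements of $S$, so $\cone(S)=\cone(v_1,\ldots,v_k)$ for some
$v_1,\ldots,v_k\in S$. Lemma \ref{Cover} with $B=\{0\}$ gives the
finite integral basis $H\cup\{v_1,\ldots,v_k\}$.

For (b), shrink this basis to an inclusion-minimal one, $U$, and note
that $0\notin U$. It suffices to show that $U$ is contained in every
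integral basis $T$. Write $u\in U$ as a sum of $p\geq 1$ nonzero
elements of $T$, and expand each of these in terms of $U$. This gives
\[
u=u_1+\cdots+u_q,\qquad u_i\in U,\quad q\geq p.
\]
Some $u_i$ equals $u$, since otherwise $U\setminus\{u\}$ would be an
integral basis. Cancelling it leaves $q-1$ nonzero vectors of
$\cone(S)$ with sum $0$. In a pointed cone this forces $q=1$. Hence
$p=1$, that is, $u\in T$. \eoproof

This completes the proof of the main theorem. The only finiteness
principle it uses is that a bounded subset of $\Z^n$ is finite.

\begin{remark}\rm
The argument of \cite{HW} can also be shortened in a more obvious way:
omit the triangulation, round all coefficients at once, group the
points by their remainders, and apply Dickson's lemma to the
coefficient vectors of each group. Lemma \ref{Cover} could be deduced
like this too. But this moves the difficulty into Dickson's lemma,
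which says that every $D\subseteq\Z^n_+$ lies in $H+\Z^n_+$ for a
finite $H\subseteq D$, and which is itself an instance of Theorem
\ref{Main}. Indeed, the set
\[
S=(D\times\{1\})\cup\{(e_1,0),\ldots,(e_n,0),(0,2)\}
\]
spans the cone $\R_+^{n+1}$. When a point of $D\times\{1\}$ is written
in a finite integral basis of $S$, exactly one summand comes from
$D\times\{1\}$ and all others have the form $(e_i,0)$.

So any proof of Theorem \ref{Main} also proves Dickson's lemma. The
proof above adds to the textbook induction for that lemma only the set
$B$ and one floor function. The set of remainders, the grouping, and
the passage to coefficient vectors and back are all gone.
\end{remark}

The freedom to choose $B$ also pays off for polyhedra, where it spares
us from describing $\cone(S)$ or the integer hull. We use two standard
facts \cite[Chapters 7 and 8]{Schrijver}. A nonempty rational
polyhedron is the sum of a polytope and its recession cone, which is
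rational polyhedral; and a finitely generated cone is closed.

\vspace{5pt}
\noindent{\bf Proof} of Theorem \ref{Polyhedra}. Write $P=B+C$, where
$B$ is a polytope and $C=\cone(v_1,\ldots,v_k)$ with nonzero
$v_i\in\Z^n$. If $(C\cap\Z^n)\setminus S$ is finite, replace each
$v_i$ by a positive integer multiple that lies in $S$. Lemma
\ref{Cover} then gives the finite integral basis
$H\cup\{v_1,\ldots,v_k\}$.

Conversely, if $S$ has a finite integral basis, then $\cone(S)$ is
closed. Fix $s\in S$. Since $s+jv_i\in S$ for all $j\in\Z_+$, we get
$v_i=\lim_{j\to\infty}(s+jv_i)/j\in\cone(S)$. As $v_i\neq 0$, there is
a $\mu_i>0$ with $\mu_iv_i\in\conv(S)\subseteq P$. A nonnegative
combination $\sum_l\lambda_lv_l$ with $\lambda_i\geq\mu_i$ for some
$i$ lies in $\mu_iv_i+C\subseteq P$. Thus $C\setminus P$ is bounded,
which proves (a). Part (b) follows from Theorem \ref{Main}, because
$\cone(S)\subseteq\R^n_+$ is pointed. \eoproof

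\section{Nonlinear Integral Bases}\label{Section: Nonlinear}

Lemma \ref{Cover} does not require the $v_i$ to belong to $S$, so it
still applies when no finite integral basis exists. Take
$S=\{(x,y)\in\Z^2_+:xy\geq 4\}$. Its cone is the open quadrant
together with the origin, which is not polyhedral. Yet
\[
S=\{(1,4),(2,2),(4,1)\}+\Z^2_+.
\]
The following notion from \cite{HW} covers finite descriptions of this
kind.

\begin{definition}
Let $f_i:\Z_+^{n_i}\rightarrow\Z^n$ be polynomial maps. Their images
$T_i$ form an {\bf integral function basis} of $S\subseteq\Z^n$ if
each element of $S$ is a finite sum $\sum f_i(t_i)$, with
$t_i\in\Z_+^{n_i}$, all of whose terms lie in $S$. We say that $T_i$
has $n_i$ parameters.
\end{definition}

The next statement, for $B=\{0\}$, is \cite[Theorem 3.4]{HW}.

\begin{theorem}
Let $v_1,\ldots,v_k\in\Z^n$ and let $B\subseteq\R^n$ be bounded. Every
set $S$ of lattice points in $B+\cone(v_1,\ldots,v_k)$ has a finite
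integral function basis whose members have at most $k+1$ parameters.
\end{theorem}

\boproof Take $H$ from Lemma \ref{Cover}, and for $h\in H$ put
\[
f_h(t_0,\ldots,t_k)=t_0h+t_1v_1+\cdots+t_kv_k.
\]
Each $s\in S$ equals $f_h(1,t_1,\ldots,t_k)$ for some $h\in H$ and
$t_1,\ldots,t_k\in\Z_+$. This is a representation with a single term,
and that term lies in $S$. \eoproof

Finally, the hypothesis of Lemma \ref{Cover} cannot be weakened: if
$S\subseteq H+M_k$ with $H$ finite, then it holds with $B=H$. Bounded
distance from the cone is thus exactly the condition under which such
a finite description exists.

\end{document}
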